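# OPTIMAL SEQUENTIAL SEARCH: A SHORT PROOF BY PAIRS

Claude

*Autonomous unpublished manuscript*

A known number $n$ of objects is hidden multinomially in $m$ boxes, with an arbitrary prior on the cell probabilities, and the boxes are searched until one object is found. Costs are positive, detection probabilities lie in $(0,1)$, and every box has a chance of being occupied. Assaf and Zamir proved that the most-inviting strategy minimizes the expected cost when $n=1$ or $m=2$. We give a short direct proof of both cases. The cost is a constant plus one term for each pair of searches in different boxes, and the most-inviting strategy minimizes all these terms at once. In the same two cases, the argument shows that no other strategy is optimal.

**1. Introduction.** Consider $m$ boxes containing $n\ge1$ objects in all, where $m$ and $n$ are known. A probability vector $\pi=(\pi_1,\dots,\pi_m)$ is drawn from a known prior. Given $\pi$, the contents $X=(X_1,\dots,X_m)$ of the boxes are multinomial with parameters $n$ and $\pi$. A search of box $i$ costs $c_i$ and detects each object there with probability $\alpha_i$, independently for different objects and different searches. As in [1], we assume that $c_i>0$, $0<\alpha_i<1$ and $P(\pi_i=0)<1$ for every $i$.

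A *strategy* is a sequence $S=(s_1,s_2,\dots)$ of boxes, searched in that order until the first detection. It is *optimal* if it minimizes the expected total cost $C(S)$. Let $h_i$ be the probability that a search of box $i$ would succeed, given the failures so far. A box maximizing $h_i/c_i$ is *most inviting*. A strategy is most inviting if it always chooses such a box, with ties broken in any way.

For one object and known $\pi$, the optimality of these strategies is due to Blackwell (see [5]) and, independently, to Black [3]. Smith and Kimeldorf [7] studied a random number of objects. Assaf and Zamir [1, Theorems 1 and 2] proved optimality for every prior when $n=1$ or $m=2$. Their proof first obtains an optimal strategy from negative dynamic programming [9]. It then transforms that strategy by adjacent interchanges, under a condition that must hold for every reachable posterior. For $m=2$, they verify the condition with a covariance inequality and a second-moment inequality.

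The proof below needs no existence theorem, interchanges, posterior distributions or moment inequalities. It computes a lower bound for the cost and shows that the most-inviting strategies attain it. Its ingredients are a geometric series and the fact that a polynomial whose coefficients change sign once has one positive root.

The closest earlier argument is Black's for one object (see also [4, Section 2]). Black separates off a part of the cost that does not depend on the order of the searches, and then sorts the searches by an index. Writing an ordering cost as a sum over pairs is also familiar in scheduling, in connection with Smith's rule [8]. For $n=1$ our proof is essentially an algebraic form of Black's. The contribution is that a sum over pairs and an index are both still available for any number of objects in two boxes, so that one argument covers both theorems of [1].

Section 2 contains the whole proof. Section 3 illustrates it, and Section 4 discusses its limits.

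**2. Results.** Throughout this section, *either $n=1$ or $m=2$.* Put

$$\beta_i=1-\alpha_i,\qquad Z_i=\beta_i^{X_i},\qquad p_i=P(X_i=n)=E\pi_i^n>0 .$$

Given $X$, a search of box $i$ fails with probability $Z_i$, which equals $1$ exactly when the box is empty. Let $k=(k_1,\dots,k_m)$ count the searches already made in each box. The probability $Q(k)$ that they all fail and the current success probabilities $h_j$ are given by

$$Q(k)=E\prod_l Z_l^{k_l},\qquad Q(k)\,h_j=E\Big[(1-Z_j)\prod_l Z_l^{k_l}\Big].\tag{1}$$

A search of box $i$ scheduled at counts $k$ contributes $c_iQ(k)$ to $C(S)$.

Call a strategy *complete* if it lists every box infinitely often. If box $i$ is listed only $a$ times, then $Q(k)\ge p_i\beta_i^{na}$ at every stage. Hence every incomplete strategy has infinite cost.

For $a\ge0$, the *look* $(i,a)$ is the $(a+1)$st search of box $i$. For looks $u=(i,a)$ and $v=(j,b)$ with $i\ne j$, define

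$$w(u,v)=c_i\,E\big[Z_i^a\,Z_j^b\,(1-Z_j)\big].\tag{2}$$

This number does not depend on the strategy. If box $j$ is occupied, then all boxes other than $i$ and $j$ are empty, because $n=1$ or $m=2$. Thus (1) gives

$$w(u,v)=c_i\,Q(k)\,h_j\qquad\text{when } k_i=a,\ k_j=b.\tag{3}$$

Write $u\prec v$ if $u$ and $v$ are looks in different boxes and $S$ schedules $u$ before $v$.

**Lemma 1.** *For every complete strategy $S$,*

$$C(S)=K+\sum_{u\prec v}w(u,v),\qquad\text{where } K=\sum_i\frac{c_ip_i}{1-\beta_i^n}.$$

**Proof.** Suppose $S$ schedules $u=(i,a)$ at counts $k$, so that $k_i=a$. The looks $v$ with $u\prec v$ are the $(j,b)$ with $j\ne i$ and $b\ge k_j$. We have

$$\prod_{j\ne i}Z_j^{k_j}=\mathbf 1\{X_i=n\}+\sum_{j\ne i}\ \sum_{b\ge k_j}Z_j^b(1-Z_j).$$

Indeed, if $X_i=n$, both sides equal $1$. Otherwise exactly one box $j\ne i$ is occupied, and both sides equal $Z_j^{k_j}$. Multiplying by $c_iZ_i^a$ and taking expectations gives

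$$c_iQ(k)=c_ip_i\beta_i^{na}+\sum_{v:\,u\prec v}w(u,v).$$

Now sum over all looks $u$. All terms are nonnegative, so the order of summation is immaterial. $\square$

Each pair $\{u,v\}$ therefore contributes either $w(u,v)$ or $w(v,u)$. The next lemma identifies the smaller of the two.

**Lemma 2.** *There are constants $\lambda_1,\dots,\lambda_m>0$ such that, for all $u=(i,a)$ and $v=(j,b)$ with $i\ne j$, the difference $w(v,u)-w(u,v)$ has the same sign as $\lambda_i\beta_i^a-\lambda_j\beta_j^b$.*

**Proof.** If $n=1$, then (2) reads $w(u,v)=c_ip_j\alpha_j\beta_j^b$, and we take $\lambda_i=\alpha_ip_i/c_i$.

If $m=2$, we may assume that $i=1$ and $j=2$. Substituting $X_2=n-X_1$ in (2) gives

$$w(v,u)-w(u,v)=\beta_2^{nb}\,f\big(\beta_1^a/\beta_2^b\big),$$

where

$$f(t)=\sum_{x=0}^nP(X_1=x)\,g(x)\,t^x,\qquad g(x)=c_2(1-\beta_1^x)-c_1(1-\beta_2^{\,n-x}).\tag{4}$$

On the real interval $[0,n]$, the function $g$ increases strictly from a negative to a positive value. So $g(x)$ has the sign of $x-r$ for some $r\in(0,n)$, and each $g(x)t^{x-r}$ is nondecreasing in $t>0$. Since $x=0$ and $x=n$ both have positive probability, $t^{-r}f(t)$ increases strictly from $-\infty$ to $\infty$. Hence $f(t)$ has the sign of $t-\theta$ for some $\theta>0$. Take $\lambda_1=1$ and $\lambda_2=\theta$. $\square$

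We call $\lambda_i\beta_i^a$ the *index* of the look $(i,a)$.

**Theorem 1.** *Let $n=1$ or $m=2$, and let the prior be arbitrary, subject to the assumptions of Section 1. Then every most-inviting strategy is optimal, and no other strategy is.*

**Proof.** At counts $k$, let $u$ and $v$ be the next looks in two different boxes $i$ and $j$. By (3),

$$w(v,u)-w(u,v)=c_ic_j\,Q(k)\,(h_i/c_i-h_j/c_j).$$

By Lemma 2, a box is thus most inviting exactly when its next look has the largest index. Within each box the indices are positive and decrease to zero. So the most-inviting strategies are exactly those that list all the looks in nonincreasing order of index. By Lemma 2 again, these are the complete strategies for which

$$w(u,v)\le w(v,u)\quad\text{whenever } u\prec v.\tag{5}$$

Incomplete strategies have infinite cost, so Lemma 1 shows that every strategy satisfies

$$C(S)\ \ge\ L:=K+\sum_{\{u,v\}}\min\{w(u,v),\,w(v,u)\},$$

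where the sum is over unordered pairs of looks in different boxes. By (5), every most-inviting strategy attains this bound and is therefore optimal.

For the converse, note that $L<\infty$. Indeed, cycling through the boxes has finite cost, because $d$ rounds all fail with probability at most $(\max_i\beta_i)^d$. A strategy that is not most inviting is incomplete or violates (5), so it costs more than $L$. $\square$

**Remark 1.** The proof uses the distribution of $X$ only through the facts that $\sum_iX_i=n$ and that every $p_i$ is positive. When $n=1$ or $m=2$, Theorem 1 therefore holds for any distribution with these two properties, whether or not it is a mixture of multinomials.

**Remark 2.** For $m=2$ the rule is explicit. After $a$ failures in box 1 and $b$ failures in box 2, search box 1 if $\beta_1^a/\beta_2^b>\theta$, box 2 if $\beta_1^a/\beta_2^b<\theta$, and either box in case of equality. Here $\theta$ is the positive root of the polynomial $f$ in (4). Its uniqueness is the simplest case of Descartes' rule of signs, and division by $t^r$ is a standard way to prove that case.

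**3. Examples.** Both examples have $m=2$, $\alpha_1=\alpha_2=\frac12$, $c_1=1$ and $c_2=2$. Then $g(x)=1-2^{1-x}+2^{x-n}$. If $f(\frac12)<0<f(1)$, then $\frac12<\theta<1$, and by Remark 2 the unique optimal strategy is $(1,2,1,2,\dots)$.

**Example 1.** Let $\pi_1$ be uniform on $(0,1)$, so that $X_1$ is uniform on $\{0,\dots,n\}$. Summing geometric series gives

$$(n+1)f(1)=n-1+2^{-n},\qquad (n+1)f(\tfrac12)=-\tfrac23+n2^{-n}+\tfrac23\,4^{-n}.$$

The first quantity is positive, and the second is at most $-\frac18$ for $n\ge2$. Alternation starting with box 1 is thus the unique optimal strategy for every $n\ge2$.

**Example 2.** Let $n=10{,}000$. Let $\pi_1$ be uniform on $(0,1)$ with probability $0.1$ and equal to $\frac12$ otherwise. The first two optimal searches for this problem were found in [1, Example 2].

The polynomial $f$ is linear in the prior, and for the point mass at $\frac12$ it is

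$$f_0(t)=\Big(\frac{1+t}2\Big)^n-2\Big(\frac{2+t}4\Big)^n+\Big(\frac{1+2t}4\Big)^n .$$

Here $f_0(1)=1-(\frac34)^n>0$ and $f_0(\frac12)<(\frac34)^n$. Combining these with Example 1, we find for the mixed prior that $f(1)>0$ and

$$f(\tfrac12)<-\frac{1}{80(n+1)}+\Big(\frac34\Big)^n<0 .$$

The optimal strategy therefore alternates at every stage, starting with box 1.

**4. Concluding remarks.** The hypothesis that $n=1$ or $m=2$ is what makes the cost a sum over pairs: apart from the box being searched, at most one box is occupied. Some such hypothesis is needed. For $m\ge3$ and fixed $n\ge2$, the results of [7] show that a most-inviting strategy can fail to be optimal, even when $\pi$ is known.

For two boxes, Lemma 2 also uses the fact that $n$ is fixed. Assaf and Zamir [2] showed that optimality can fail when $n$ is random, and gave a sufficient condition on its distribution. The two-box problem is also the subject of Sharlin [6]. We have seen only the abstract of [2] and have not been able to consult [6], so we claim no priority for the converse in Theorem 1 or for Remarks 1 and 2. The conjecture of [1] on Dirichlet priors is not addressed here.
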